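# Lower bounds for adaptive random embeddings on box-constrained linear objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A-REGO algorithm minimizes a function over $[-1,1]^D$ by repeatedly solving the problem on a random $d$-dimensional affine subspace through the best point found so far. We bound from below the number of embeddings it needs when the objective is linear, the starting point is the centre of the box, and the subproblems are solved exactly. For every $1\le d<D$, the worst-case expected number of embeddings for relative accuracy $\epsilon$ lies between $(D^{-C}/\epsilon)^{D-d}$ and $(D^{C}/\epsilon)^{D-d}$, where $C$ is an absolute constant. Thus the exponent $D-d$, known to suffice for Lipschitz objectives, cannot be lowered even for convex objectives of effective dimension one. The difficulty also arises for typical objectives. If the gradient has a uniformly random direction and $d/D\to\alpha\in(0,1)$, then with high probability $e^{\Theta(D)}$ embeddings are needed to reach a fixed accuracy that depends only on $\alpha$. This holds however close $\alpha$ is to one.

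## 1 Introduction

We study the problem
$$f^*=\min_{x\in\mathcal X}f(x),\qquad \mathcal X=[-1,1]^D. \tag{P}$$
Cartis, Massart and Otemissov [2] proposed solving (P) through a sequence of reduced problems
$$\min_{y\in\mathbb R^d} f(Ay+p)\quad\text{subject to}\quad Ay+p\in\mathcal X, \tag{RP$\mathcal X$}$$
each with a new $D\times d$ matrix $A$ of independent standard normal entries. Their framework, X-REGO, leaves the choice of $p$ open. Its adaptive variant, A-REGO, takes $p$ to be the best point found so far.

Their convergence analysis waits for a single successful embedding and gives no credit for earlier progress. One might expect this to be very pessimistic for A-REGO on a convex objective, and [2, Remark 4.9] notes the difficulty of exploiting convexity. We test this expectation on linear objectives $f(x)=u^Tx$, $u\ne0$. These have effective dimension $d_e=1$, and $f^*=-\|u\|_1$.

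**Definition 1.1.** Let $1\le d<D$ and let $A^1,A^2,\dots$ be independent $D\times d$ Gaussian matrices. The A-REGO iterates are $p^0=0$ and
$$p^k\in\arg\min\{f(x):x\in(p^{k-1}+\operatorname{range}A^k)\cap\mathcal X\}.$$
For $0<\epsilon<1$, the number of embeddings needed for relative accuracy $\epsilon$ is
$$T_\epsilon=\min\{k: f(p^k)-f^*\le\epsilon\,(f(0)-f^*)\}.$$

**Existing relevant literature.** Random embeddings for objectives of low effective dimension were introduced by Wang et al. [14]. For Lipschitz objectives with $d\ge d_e$ and a non-degenerate set of minimizers, the proof of [2, Theorem 3.15] bounds the probability that one embedding is $\epsilon$-successful from below by a quantity of order $\epsilon^{D+d-2d_e+1}$. The same authors later obtained the order $\epsilon^{D-d}$ for any Lipschitz objective with a feasible ball around a minimizer [3, Theorem 4.3]. Both results give upper bounds on the number of embeddings. We know of no published lower bound for a whole run of A-REGO.

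On curved domains random sections work well. Poirion, Pokutta and Takeda [10] show that a random section of a ball retains, on average, a fraction of about $d/D$ of the available linear decrease. On the cube, Polyak and Shcherbakov [11] quantify the exponential cost of non-adaptive uniform sampling for a linear objective.

The closest observation to ours is due to Stich, Müller and Gärtner [12]. They point out that a random line is exponentially unlikely to improve a linear function on the orthant once a constant fraction of the coordinates vanish. Jamming in corners is also familiar for hit-and-run methods [15], and our example in Section 3 borrows the idea of a narrow ridge from the study of evolution strategies [9]. The observation in [12] concerns one direction drawn at a given bad point. Here the algorithm starts at the centre, and its subspaces may have nearly full dimension.

**Our contributions.** All results are in the setting of Definition 1.1.

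1. For all $1\le d<D$ and $0<\epsilon<1$,
$$(D^{-C}/\epsilon)^{D-d}\le\sup_u\mathbb E\,T_\epsilon\le(D^{C}/\epsilon)^{D-d}.$$
For fixed $D,d$ and small $\epsilon$, a lower bound of order $\epsilon^{-(D-d)}$ also holds with probability close to one (Theorem 3.4). The hard objective depends on $\epsilon$. In particular, at accuracy $D^{-C-1}$ the worst-case expected number of embeddings is polynomial in $D$ exactly when $D-d$ is bounded.

2. Let $u$ have a uniformly random direction and let $d/D$ stay bounded away from $0$ and $1$. Then, with high probability, A-REGO remains a constant relative distance from the optimal value for $e^{cD}$ embeddings. If $d/D$ is a small enough constant, it does not close even one per cent of the initial gap in that time. We also obtain a superpolynomial bound for $\log^4D\le d=o(D)$ (Theorem 4.5).

For the second result we compute the joint density of the primal and dual solutions of (RP$\mathcal X$), and use it to compare each step with a projected noisy gradient step. This form of the step is what the convex Gaussian min-max theorem [13] would suggest. Our comparison is uniform in $p$, which lets us apply it exponentially many times.

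**Paper outline.** Section 2 collects facts about random subspaces and proves the upper bounds. Section 3 treats the worst case and Section 4 random objectives. Section 5 concludes, and the density is derived in Appendix A.

**Notation.** We write $m=D-d$ and $\mathcal L=\operatorname{range}A$. The norm $\|\cdot\|$ is Euclidean or spectral, and $x_I$ is the subvector of $x$ indexed by $I$. The map $\Pi$ clips each coordinate to $[-1,1]$. The letter $Z$ denotes a standard Gaussian variable or vector, and $\phi,\Phi$ are the standard normal density and distribution function. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. Positive constants $c,C$ may change from line to line, and are absolute in Sections 2 and 3.

## 2 Preliminaries

### 2.1 The reduced problem

Reflecting coordinates changes neither $p^0$ nor the law of $\mathcal L$, so we assume $u\ge0$. For one embedding at a point $p$, let $v=Ay$ be the optimal step and $\Delta=-u^Tv\ge0$ the decrease in $f$. In all our lower bounds $u$ has at least $d$ nonzero entries. The following then hold almost surely.

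- **(N1)** The solution of (RP$\mathcal X$) is unique. The direction of an optimal edge would be orthogonal to $A^Tu$ and to $d-1$ rows of $A$, but these $d$ vectors are almost surely independent.
- **(N2)** If $v\ne0$, exactly $d$ coordinates of $p+v$ equal $\pm1$. Indeed, $d$ active rows determine $y\neq0$, and every other coordinate of $Ay$ then has a continuous law.

### 2.2 When a random subspace meets a set

Let $e_D$ be the last coordinate vector and $\kappa=\operatorname{dist}(e_D,\mathcal L)$. This is the sine of the angle between $e_D$ and $\mathcal L$, so
$$\kappa\|v\|\le\|v_{1:D-1}\|\qquad\text{for all }v\in\mathcal L. \tag{2.1}$$

**Lemma 2.1.**

(a) For $x>0$, $\mathbb P[\kappa\le x]\le(3\sqrt D\,x)^m$.

(b) For a unit vector $e$ and $0<\rho\le1$, the event $\operatorname{dist}(e,\mathcal L)\le\rho$ has probability at least $(c\rho/D)^m$. If $\rho\le a:=\|e_{1:D-1}\|$, the same bound holds with the additional requirement $\kappa\ge ca/\sqrt D$.

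*Proof.* (a) The variable $\kappa$ has the law of $\|Z_{1:m}\|/\|Z\|$, which is independent of $\|Z\|$. Since $\mathbb P[\|Z\|^2\le2D]\ge1/2$, we have $\mathbb P[\kappa\le x]\le2\,\mathbb P[\|Z_{1:m}\|\le x\sqrt{2D}]\le(3\sqrt Dx)^m$.

(b) Represent $\mathcal L$ as the kernel of an $m\times D$ Gaussian matrix $G$, and let $G'$ be the restriction of $G$ to $e^\perp$. Write $e_D=be+ae'$ with $e'\perp e$ a unit vector. With probability at least $1/2$,
$$\sigma_{\min}(G')\ge c_1/\sqrt D,\qquad\|G'\|\le C\sqrt D,\qquad\|Ge'\|\ge2c_1.$$
The first inequality uses $m\le D-1$ and the bound $\mathbb P[\sigma_{\min}\le x/\sqrt m]\le Cx$ for an $m\times m$ Gaussian matrix [6].

Independently, $\|Ge\|\le c_1\rho/\sqrt D$ with probability at least $(c\rho/D)^m$. On both events, $\operatorname{dist}(e,\mathcal L)\le\|Ge\|/\sigma_{\min}(G')\le\rho$. If $\rho\le a$, then also $\kappa\ge\|Ge_D\|/\|G\|\ge c_1a/\|G\|$. ∎

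The next lemma is a standard form of Gordon's escape theorem.

**Lemma 2.2.** Let $K\subset\mathbb R^D$ be nonempty, compact and convex, and suppose $w:=\mathbb E\operatorname{dist}(Z,\operatorname{cone}K)\le\sqrt{d-1}$. Then
$$\mathbb P[\mathcal L\cap K=\emptyset]\le\exp\big(-(\sqrt{d-1}-w)^2/2\big).$$

*Proof.* Let $N$ be the set of unit vectors $n$ with $n^Tx\le0$ for all $x\in K$. If $\mathcal L$ misses $K$, separation gives $n\in N$ with $A^Tn=0$. Gordon's inequality [7] gives
$$\mathbb E\min_{n\in N}\|A^Tn\|\ge\sqrt{d-1}-\mathbb E\max_{n\in N}n^TZ\ge\sqrt{d-1}-w.$$
The minimum is a 1-Lipschitz function of $A$, so Gaussian concentration completes the proof. ∎

### 2.3 Upper bounds

The first bound below is that of [3], adapted to our normalization.

**Proposition 2.3.** The following hold for every linear objective.

(a) $\mathbb E\,T_\epsilon\le\min\{(CD^{3/2}/\epsilon)^m,\ (9/\epsilon)^D\}$.

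(b) If $\epsilon$ is fixed and $\liminf d/D>1-\epsilon^2/(2\pi)$ as $D\to\infty$, then $\mathbb P[T_\epsilon=1]\to1$.

*Proof.* Let $x^*$ be an optimal vertex. The cube $K=x^*+\frac\epsilon2(\mathcal X-x^*)$ has side $\epsilon$, and all its points have relative accuracy $\epsilon$. It lies within distance $2\sqrt D$ of any $p\in\mathcal X$.

By Lemma 2.1(b), $p+\mathcal L$ meets the ball inscribed in $K$ with probability at least $(c\epsilon/D^{3/2})^m$. Also, a random line through $p$ meets $K$ with probability at least $\operatorname{Vol}K/\operatorname{Vol}B(p,2\sqrt D)\ge(\epsilon/9)^D$. This proves (a).

For (b), let $x_0$ be the centre of $K$, let $x=x_0+\frac\epsilon2\operatorname{sign}(Z)\in K$, and put $\rho=\epsilon/\sqrt{2\pi}$. Then $\mathbb E\,x^TZ=\rho D$ and $\|x\|^2\le D$, so $\mathbb E\|Z-\rho x\|^2\le(1-\rho^2)D$. Apply Lemma 2.2. ∎

## 3 The worst-case number of embeddings

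In this section $u=(1,\dots,1,\omega)^T$ with $\omega\ge0$ small. We use the coordinates $s=p+\mathbf 1\in[0,2]^D$ and write
$$S=S(s)=s_1+\dots+s_{D-1},\qquad h=s_D,\qquad f(p)-f^*=S+\omega h.$$
Primes denote values after one step, so $S'=S-\Delta-\omega v_D$. We shall show that the iterates are drawn to the edge $S=0$ and then barely move along it.

Call an embedding *lucky* if $\kappa<2\omega$. By Lemma 2.1(a),
$$\mathbb P[\text{lucky}]\le(6\sqrt D\,\omega)^m. \tag{3.1}$$
For any feasible step $v\in\mathcal L$ with $u^Tv\le0$, (2.1) gives $\kappa\|v\|\le S+S'\le2S+\omega\|v\|$. Hence, if the embedding is not lucky,
$$\|v\|\le4S/\kappa\qquad\text{and}\qquad S'\le3S. \tag{3.2}$$

### 3.1 Approaching the edge

**Lemma 3.1.** There is an absolute constant $a_1\ge1$ with the following property. If $\omega\le D^{-a_1}$, $0<\delta\le D^{-a_1}$ and $S>0$, then with probability at least $(\delta D^{-a_1})^m$,
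$$S'\le\delta S,\qquad h'\ge S/(4D),\qquad\Delta\ge S/2.$$

*Proof.* Put $b=S/(2D)<1$ and $r=\delta S/(8D)$. Let $h^*$ be the point of $[b,2-b]$ nearest to $h$, and let $x=(r,\dots,r,h^*)$. The ball of radius $r$ about $x$ is feasible. Moreover,
$$\|x-s\|\le2S,\qquad\|(x-s)_{1:D-1}\|\ge S/(2\sqrt D).$$

Apply Lemma 2.1(b) to the direction of $x-s$, with $\rho=\delta/(16D)$. With probability at least $(c\delta/D^2)^m$, the set $s+\mathcal L$ contains a point $z$ of the ball and $\kappa\ge c/D$. For large $a_1$, such an embedding is not lucky.

We have $S(z)\le2Dr=\delta S/4$. Applying (3.2) to the step from $z$ to the minimizer gives $S'\le\delta S$ and
$$|h'-h^*|\le r+CD\delta S\le b/2,$$
again for large $a_1$. Thus $h'\ge b/2$ and $\Delta\ge S-\delta S-2\omega b\ge S/2$. ∎

### 3.2 Motion along the edge

The probability of progress in Lemma 3.1 can be exponentially small. We therefore need to compare the expected motion directly with the expected progress. Define
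$$\theta=\|v\|/S,\qquad\bar\Delta=\min\{\Delta/S,1\},\qquad\varphi(x)=\min\{x,\sqrt x\}.$$

**Lemma 3.2.** There is an absolute constant $a_2\ge a_1$ such that, if $\omega\le D^{-a_1}$ and $0<S\le1$, then
$$\mathbb E[\varphi(\theta);\text{not lucky}]\le D^{a_2}\,\mathbb E\bar\Delta .$$

*Proof.* Lemma 3.1 with $\delta=D^{-a_1}$ gives $\mathbb E\bar\Delta\ge q:=D^{-3a_1m}$.

*Long steps.* Let $\Lambda=12\sqrt D\,D^{3a_1}$. By (3.2) and Lemma 2.1(a), for $x\ge\Lambda$,
$$\mathbb P[\theta>x,\text{ not lucky}]\le(12\sqrt D/x)^m\le q\Lambda/x.$$
Integration gives
$$\mathbb E[\sqrt\theta;\ \theta>\Lambda,\text{ not lucky}]\le2q\sqrt\Lambda. \tag{3.3}$$

*Other steps.* Since $\|A\|$ has Gaussian tails beyond $2\sqrt D$, we can choose $M=D^{C}$ so that $D\,\mathbb E[\|A\|^2;\|A\|>M]\le q$. Choose $j<D$ with $s_j\ge S/D$. As $s_j\le1$, this coordinate is at least $S/D$ from both of its bounds.

Let $R=S/(DM)$. Let $\mathcal Y$ be the set of $y$ with $\|y\|\le R$ that satisfy all constraints of (RP$\mathcal X$) except those on coordinate $j$. The set $\mathcal Y$ does not depend on the $j$th row $g$ of $A$. With the other rows fixed,
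$$H(g)=\max_{y\in\mathcal Y}(-u^TAy)$$
is nonnegative, convex and Lipschitz. Its gradient is almost everywhere $-\tilde y$, where $\tilde y$ is the maximizer.

Any nonnegative convex Lipschitz function $F$ of one variable satisfies $\mathbb E|F'(Z)|\le\mathbb E[|Z|F(Z)]$. Indeed, if $F$ is minimized at $z_0$, integration by parts on each side gives
$$\mathbb E|F'(Z)|=\mathbb E[\operatorname{sign}(Z-z_0)\,ZF(Z)]-2F(z_0)\phi(z_0).$$
The monotone case is the same without the boundary term. Applying this to each coordinate of $g$ yields
$$\mathbb E\|\tilde y\|\le\mathbb E[\|g\|_1H]. \tag{3.4}$$

Suppose $\|A\|\le M$. Then the omitted constraints hold throughout $\mathcal Y$, so $H\le\Delta$. Also $H\le\sqrt DMR\le S$, and hence $H\le S\bar\Delta$. If $\|\tilde y\|<R$, then $\tilde y$ solves (RP$\mathcal X$) by convexity, and $v=A\tilde y$ by (N1). Whether or not $\|\tilde y\|<R$, it follows that $\min\{\theta,1\}\le\|\tilde y\|/R$.

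When $\|A\|>M$ we use $\|g\|_1H\le D\|A\|^2R$. With (3.4), these bounds give
$$\mathbb E\min\{\theta,1\}\le D^{3/2}M^2\,\mathbb E\bar\Delta+2q.$$
Finally, $\varphi(\theta)\le\Lambda\min\{\theta,1\}$ for $\theta\le\Lambda$. Add (3.3) and use $q\le\mathbb E\bar\Delta$. ∎

**Lemma 3.3.** Start the algorithm at a point with $S=S_0\le1/2$. Let $x\ge1$ and $\omega\le\min\{D^{-2a_2}/16,\,1/(2x)\}$. The total length of the steps before the first lucky embedding exceeds $2xS_0$ with probability at most $3D^{a_2}/\sqrt x$.

*Proof.* When $S=0$, (3.2) shows that only a lucky embedding can move the point. For $0<S\le1$, concavity and subadditivity of the square root give
$$\sqrt{S'/S}\le\sqrt{1-\bar\Delta+\omega\theta}\le1-\bar\Delta/2+\sqrt\omega\,\varphi(\theta).$$
Since $1-\bar\Delta/2\ge0$ and $\sqrt\omega\le D^{-a_2}/4$, Lemma 3.2 implies
$$\mathbb E[\sqrt{S'};\text{not lucky}]\le\sqrt S-\tfrac14D^{-a_2}\,\mathbb E[\sqrt S\varphi(\theta);\text{not lucky}]. \tag{3.5}$$

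Stop just before the first lucky embedding, or just after the first step that makes $S>2S_0$. Let $L$ be the length travelled until then. While $S\le2S_0$,
$$\sqrt S\varphi(\theta)=\min\{\|v\|/\sqrt S,\sqrt{\|v\|}\}\ge\sqrt{2S_0}\,\varphi\big(\|v\|/(2S_0)\big).$$
Summing (3.5) and using subadditivity of $\varphi$, we get $\mathbb E\,\varphi(L/(2S_0))\le3D^{a_2}$. Markov's inequality bounds $\mathbb P[L>2xS_0]$ as claimed.

If $L\le2xS_0$, then $S\le S_0+\omega L\le2S_0$ throughout, so the second stopping rule was never used. ∎

### 3.3 The sharp exponent

**Theorem 3.4.** Let $1\le d<D$.

(a) There is an absolute constant $C$ such that, for all $0<\epsilon<1$,
$$(D^{-C}/\epsilon)^{D-d}\le\sup_{u\neq0}\mathbb E\,T_\epsilon\le(D^{C}/\epsilon)^{D-d}.$$

(b) For each $\eta>0$ there are $c_*,\epsilon_0>0$, depending on $D,d,\eta$, such that for every $\epsilon<\epsilon_0$ some linear objective satisfies
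$$\mathbb P[T_\epsilon\ge c_*\,\epsilon^{-(D-d)}]\ge1-\eta.$$

*Proof.* The upper bound is Proposition 2.3(a). Put $x_0=36D^{2a_2}$ and $\delta_0=1/(16x_0D)$, and suppose $\omega\le1/(2x_0)$. Lemma 3.1 with $\delta_0$, followed by Lemma 3.3 with $x_0$, gives the following.

> (∗) From any point with $S>0$, with probability at least $D^{-Cm}$, the next step reaches a point from which, with conditional probability at least $1/2$, $h$ stays at least $S/(8D)$ until the next lucky embedding.

(a) Take $\omega=17D\epsilon$. If this exceeds $1/(2x_0)$, the claim follows from $T_\epsilon\ge1$ by increasing $C$. Otherwise apply (∗) at the centre, where $S/(8D)\ge1/16$. While $h\ge1/16$, the gap is at least $\omega/16>\epsilon\|u\|_1$.

Let $n=\lfloor\frac14(6\sqrt D\omega)^{-m}\rfloor$. By (3.1), the $n$ embeddings after the first include a lucky one with probability at most $1/4$. Therefore $\mathbb E\,T_\epsilon\ge\frac14D^{-Cm}(n+1)$, which proves (a).

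(b) First run the algorithm with $\omega=0$. No embedding is lucky and $S_k$ is non-increasing. By Lemma 3.1, $S_k\to0$ almost surely.

We claim that $E=\{\liminf_k h_k>0\}$ has probability one. If $S_k>0$, then (∗) gives $\mathbb P[E\mid A^1,\dots,A^k]\ge\frac12D^{-Cm}$. If $S_k=0$, then $h_k>0$ by (N2), because $d\le D-1$, and the point never moves again. The conditional probabilities of $E$ are thus bounded away from zero. By Lévy's zero–one law they converge to $\mathbf 1_E$, which proves the claim.

Choose $b\in(0,1)$ with $\mathbb P[\liminf h_k>2b]>1-\eta/4$, and $x\ge1$ with $3D^{a_2}/\sqrt x\le\eta/4$. Then choose $n$ with
$$\mathbb P[h_n>2b,\ 2xS_n\le b]>1-\eta/4.$$

Now let $\omega=2D\epsilon/b$ and use the same matrices. The unique solution of a linear program over a polytope is unchanged by a small enough perturbation of the objective. Hence, for small $\epsilon$, the first $n$ iterates agree with those for $\omega=0$, except with probability $\eta/4$.

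By Lemma 3.3, except with a further probability $\eta/4$, we then have $h\ge b$ until the next lucky embedding. During this time the gap is at least $\omega b>\epsilon\|u\|_1$. By (3.1), for small $c_*$, the next $c_*\epsilon^{-m}$ embeddings include a lucky one with probability at most $\eta/4$. ∎

**Remark 3.5.** The minimizer of our objective is a vertex, which the assumptions of [2, 3] exclude. Consider instead $\tilde f=\max\{f,\ f^*+\epsilon\|u\|_1/2\}$. It is convex and Lipschitz, has effective dimension one, and has a feasible ball of minimizers of radius $\epsilon/4$. With absolute tolerance $\epsilon\|u\|/4$ it satisfies those assumptions. Before time $T_\epsilon$, A-REGO takes the same steps for $\tilde f$ as for $f$ and does not reach this tolerance. All our lower bounds therefore apply to $\tilde f$.

## 4 Random objectives at fixed accuracy

We now let $u$ have a uniformly random direction, independent of the embeddings, and let $D\to\infty$. Fix $\bar\alpha<1$ and assume
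$$\log^4D\le d\le\bar\alpha D,\qquad\ell:=\log(eD/d).$$
Constants may depend on $\bar\alpha$, and all statements are for large $D$.

By scaling and reflection, we may take $u_i=|g_i|$ for an infinite sequence of independent standard normal variables $g_i$. Fix a realization for which the empirical law of $u_1,\dots,u_D$ converges, together with its second moment. Almost every realization qualifies, so it suffices to prove our limit statements conditionally on it. For some $c_0>0$,
$$\|u\|^2\le2D,\qquad\tfrac D2\le\|u\|_1\le D,\qquad\|u_J\|^2\ge c_0D\ \text{ whenever }|J|\ge\tfrac{1-\bar\alpha}2D. \tag{4.1}$$

The argument has two parts. Each step leaves room for the next one to make proportional progress, so the total length of the steps is bounded. A noisy gradient path of that length cannot move the coordinates with small coefficients to their bounds.

### 4.1 Comparison with a projected noisy gradient step

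Consider a step $v\ne0$ from $p$. Let $I$ be the set of the $d$ active coordinates of $p+v$, and $J$ its complement. Let $j$ be the index of the largest entry of $u_J$.

The optimality conditions give a multiplier $\lambda$ supported on $I$ such that $-\lambda$ is an outer normal to $\mathcal X$ at $p+v$ and $n:=u-\lambda$ is orthogonal to $\mathcal L$. Define $t$ and $1/\gamma$ by rounding $\|v\|/\sqrt{m-1}$ and $\|n\|/\sqrt d$, respectively, up to integer powers of $1+1/D$. Put $\xi=v/t+\gamma n$. Then
$$v=t(\xi-\gamma u+\gamma\lambda),\qquad p+v=\Pi\big(p+t(\xi-\gamma u)\big). \tag{4.2}$$
Since $\|v\|\le2\sqrt D$, $\|n\|\ge\|u_J\|$ and $v\perp n$,
$$t\le C,\qquad\gamma\le C\sqrt{d/D},\qquad\gamma\|\lambda\|\le C\sqrt d,\qquad\|\xi\|\le\sqrt D,\qquad u_j\ge\sqrt{c_0}. \tag{4.3}$$

Set $t=0$ if $v=0$. Call a step *negligible* if $t<e^{-D}$. Such a step has $\|v\|\le\sqrt De^{-D}$. Write $\xi_{-j}$ for $\xi$ with coordinate $j$ deleted.

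**Lemma 4.1.** Fix any $p\in\mathcal X$. For each possible triple $(t,\gamma,j)$, let $E_{t,\gamma,j}\subset\mathbb R^{D-1}$ have standard Gaussian measure at most $q$. Then
$$\mathbb P[\text{the step is not negligible and }\xi_{-j}\in E_{t,\gamma,j}]\le D^7q.$$

*Proof.* See Appendix A. ∎

### 4.2 The total length of the steps

**Lemma 4.2.** For each $\eta\in(0,1)$ there is $c>0$ with the following property. From any $p$, the probability of a non-negligible step that leaves more than $(1+\eta)d$ coordinates within $ct/\sqrt\ell$ of $\pm1$ is at most $e^{-cd}$.

*Proof.* For all real $x$ and $0<\rho\le1/\sqrt\ell$,
$$\Phi(x+\rho)-\Phi(x)\le C\rho\big(\sqrt\ell\,\Phi(x)+d/D\big). \tag{4.4}$$
For $x\le-\sqrt{2\ell}-1$, this holds because the left side is at most $\rho e^{-\ell}$. For larger $x$, it follows from $\phi/\Phi\le C\sqrt\ell$ on $[x,\infty)$.

Fix $(t,\gamma,j)$ and let $Y_i=p_i+t(Z_i-\gamma u_i)$ for $i\ne j$. Let $N$ count the indices with $|Y_i|\ge1$, and $N'$ those with $1-\rho t\le|Y_i|<1$. Each is a sum of independent indicators. Applying (4.4) at both bounds gives $\mathbb EN'\le C\rho\sqrt\ell\,(\mathbb EN+d)$.

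If $\mathbb EN>2d$, the Chernoff bound gives $\mathbb P[N=d]\le e^{-d/4}$. Otherwise, for $\rho=c/\sqrt\ell$ with $c$ small, we have $\mathbb EN'\le\eta d/4$, and so $\mathbb P[N'\ge\eta d/2]\le e^{-\eta d/12}$.

Apply Lemma 4.1 to the event $\{N=d,\ N'\ge\eta d/2\}$, using (N2) and (4.2). Coordinate $j$ adds at most one to the count, and the factor $D^7$ is absorbed because $d\ge\log^4D$. ∎

**Lemma 4.3.** There are $\eta,c>0$ with the following property. If at most $(1+\eta)d$ coordinates of $p$ lie within $r\le1$ of $\pm1$, then with probability at least $1-e^{-cd}$ the next step has
$$\Delta\ge c\,r\sqrt{dD/\ell}.$$

*Proof.* Take $\eta\le(1-\bar\alpha)/2$. Let $B$ be a set of $\lfloor(1+\eta)d\rfloor$ indices containing those coordinates. For $i\in B$ choose a sign $\sigma_i$ with $\sigma_ip_i\le0$, and let
$$Q=\{z:\sigma_iz_i\ge0\text{ for all }i\in B\}.$$
Every $z\in Q$ with $\|z\|_\infty\le r$ is a feasible step.

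For $\beta\ge0$, let $z(\beta)$ be the projection of $Z-\beta u$ onto $Q$, and put $G(\beta)=-\mathbb E\,u^Tz(\beta)$. We have $\mathbb Ez_i(\beta)\le1$ for $i\in B$, so (4.1) gives
$$G(\beta)\ge c_0\beta D-2\sqrt{dD}.$$
Fix the smallest $\beta\ge0$ with $G(\beta)\ge3\eta\sqrt{dD}$, and write $z=z(\beta)$. With $C_1=5/c_0$,
$$\beta\le C_1\sqrt{d/D},\qquad\beta G(\beta)\le3\eta C_1d.$$

Each coordinate satisfies $z_i(z_i-Z_i+\beta u_i)=0$. Gaussian integration by parts gives $\mathbb E\,z_iZ_i=\mathbb P[z_i\ne0]$. Hence
$$\mathbb E\|z-Z\|^2=\sum_{i\in B}\mathbb P[z_i=0]+\beta G(\beta).$$
Since $\beta^2\|u\|^2\le2C_1^2d$, at least $d/2$ indices of $B$ have $\beta u_i\le2C_1$. For these, $\mathbb P[z_i\ne0]\ge\Phi(-2C_1)=:8c_1$. Choose $\eta\le c_1/4$ so small that
$$\mathbb E\|z-Z\|^2\le(1+\eta-4c_1+3\eta C_1)d\le(1-c_1)^2d.$$

Let $\bar z$ be $z$ with its coordinates clipped to $[-R,R]$, where $R=C_2\sqrt\ell$. For a large constant $C_2$,
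$$\mathbb E\|\bar z-z\|^2\le2D\,\mathbb E(|Z_1|-R/2)_+^2+2\beta^2\!\!\sum_{u_i>C_2/(2C_1)}\!\!u_i^2\le\eta^2d/2.$$
Thus $\mathbb E\,u^T\bar z\le-2\eta\sqrt{dD}$. The function $u^T\bar z$ is $\sqrt{2D}$-Lipschitz in $Z$. So, except with probability $e^{-\eta^2d/4}$, the vector $\bar z$ lies in
$$K=\{x\in Q:\|x\|_\infty\le R,\ u^Tx\le-\eta\sqrt{dD}\}.$$
Consequently,
$$\mathbb E\operatorname{dist}(Z,\operatorname{cone}K)\le(1-c_1+\eta)\sqrt d+\sqrt De^{-\eta^2d/8}\le(1-c_1/2)\sqrt d.$$
By Lemma 2.2, $\mathcal L$ contains a point $x\in K$ with probability at least $1-e^{-cd}$. The step $rx/R$ is feasible and gives the stated decrease. ∎

Let $t_k$ be the value of $t$ at step $k$.

**Proposition 4.4.** There are $c\in(0,1/2)$ and $C$ such that, with probability tending to one,
$$\sum_{k\le e^{cd}}t_k\le C\ell\sqrt{D/d}.$$

*Proof.* Apply Lemma 4.2 to step $k$ and Lemma 4.3 to step $k+1$, and take a union bound. With probability tending to one, every non-negligible step $k\le e^{cd}$ satisfies
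$$f(p^k)-f(p^{k+1})\ge c\,t_k\sqrt{dD}/\ell.$$
The decreases sum to at most $\|u\|_1\le D$. The negligible steps contribute at most $e^{-D/2}$ to $\sum t_k$. ∎

### 4.3 The lower bounds

**Theorem 4.5.** Let $u$ have a uniformly random direction, independent of the embeddings, and let $D\to\infty$.

(a) For any $0<\alpha\le\bar\alpha<1$ there are $\epsilon,c>0$ such that, whenever $\alpha D\le d\le\bar\alpha D$,
$$\mathbb P[T_\epsilon\ge e^{cD}]\to1.$$

(b) For every $\epsilon\in(0,1)$ there are $\alpha_0,c>0$ such that, whenever $\log^4D\le d\le\alpha_0D$,
$$\mathbb P\Big[T_\epsilon\ge\exp\Big(\frac{c\,d}{\log^2(eD/d)}\Big)\Big]\to1.$$

*Proof.* (a) Proposition 4.4 gives $\sum_{k\le e^{cD}}t_k\le\Lambda$ for a constant $\Lambda$.

Let $\psi(x)=\sin(\pi(1+x)/4)$. For $x\in[-1,1]$,
$$\mathbb E\,\psi(\Pi(x+tZ))\ge\mathbb E\,\psi(x+tZ)=e^{-\pi^2t^2/32}\psi(x)\ge e^{-t^2}\psi(x). \tag{4.5}$$
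To check the first inequality, note that $\psi\circ\Pi=1\ge\psi$ on $(1,\infty)$. On $(-\infty,-1)$ we have $\psi\circ\Pi=0$. The contribution of $\psi$ there is $-\int_0^\infty\sin(\pi w/4)\,\varrho(-1-w)\,dw$, where $\varrho$ is the density of $x+tZ$. This is nonpositive because $\varrho(-1-w)$ decreases in $w$.

For a small constant $\omega<\sqrt{c_0}$, define
$$W=\{i:\omega/2\le u_i\le\omega\},\qquad\Psi(p)=\frac1{|W|}\sum_{i\in W}\psi(p_i).$$
Then $|W|\ge c\omega D$. By (4.3), the deleted index $j$ never belongs to $W$.

For fixed $p,t,\gamma$, the variable $\Psi(\Pi(p+t(Z-\gamma u)))$ is $t|W|^{-1/2}$-Lipschitz in $Z$. By (4.5), its mean is at least $e^{-t^2}\Psi(p)-t\gamma\omega$. It falls more than $\omega t$ below its mean with probability at most $e^{-\omega^2|W|/2}$.

Lemma 4.1 and a union bound now give $c'=c'(\omega)\in(0,c]$ such that, with probability tending to one, all $k\le e^{c'D}$ satisfy
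$$\Psi(p^k)\ge e^{-t_k^2}\Psi(p^{k-1})-C\omega t_k-\sqrt De^{-D}.$$
The last term covers negligible steps. Neither $C$ nor $\Lambda$ depends on $\omega$. Since $\Psi(0)=1/\sqrt2$, a small enough $\omega$ gives
$$\Psi(p^k)\ge e^{-\Lambda^2}/\sqrt2-C\omega\Lambda-o(1)\ge e^{-\Lambda^2}/2.$$
Finally, $\psi(x)\le1+x$ on $[-1,1]$, so
$$f(p^k)-f^*=\sum_iu_i(1+p_i^k)\ge\tfrac\omega2|W|\,\Psi(p^k).$$
This is at least a positive constant times $\|u\|_1$.

(b) Take $\bar\alpha=1/2$ and fix $M>6/(1-\epsilon)$. Define $w_i=u_i$ if $u_i\le M$ and $w_i=-b$ otherwise, where
$$b=\sum_{u_i\le M}u_i^2\Big/\sum_{u_i>M}u_i.$$
Then $w^Tu=0$, and $\|w\|_\infty\le C_M$ for a constant depending on $M$. Also,
$$\|u-w\|_1=\sum_{u_i>M}(u_i+b)\le\frac1M\sum_{u_i>M}(u_i^2+bu_i)=\frac{\|u\|^2}M\le\frac{2D}M. \tag{4.6}$$

We show that $w^Tp^k$ is nearly conserved. By (4.2) and (4.3), and since $\lambda$ has at most $d$ nonzero entries,
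$$|w^Tv|\le t\big(|w_{-j}^T\xi_{-j}|+C_M\sqrt D+CC_Md\big).$$
Fix $\zeta>0$. By Lemma 4.1, a non-negligible step with $|w_{-j}^T\xi_{-j}|>\zeta\sqrt{dD}/\ell$ occurs with probability at most $2D^7\exp(-\zeta^2d/(2C_M^2\ell^2))$.

We have $d/\ell^2\ge\log^2D$. Hence, for small $c$, with probability tending to one no such step occurs among the first $\exp(cd/\ell^2)$. For these $k$, Proposition 4.4 gives
$$|w^Tp^k|\le CD\big(\zeta+C_M\ell/\sqrt d+C_M\ell\sqrt{d/D}\big)+o(1).$$
This is at most $D/M$ when $\zeta$ and $\alpha_0$ are small enough. By (4.6), $f(p^k)\ge-3D/M$. Since $\|u\|_1\ge D/2$, the relative gap is at least $1-6/M>\epsilon$. ∎

**Remark 4.6.** Proposition 2.3 shows that part (a) is sharp in two respects. The number of embeddings is at most $e^{O(D)}$ with high probability. Also, the accuracy $\epsilon$ must tend to zero as $\bar\alpha\to1$, because otherwise a single embedding succeeds.

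## 5 Conclusions and future work

For A-REGO started at the centre with exact subproblem solutions, linear objectives already require the order $\epsilon^{-(D-d)}$ that suffices for Lipschitz objectives. For a random linear objective, subspaces whose dimension is any fixed fraction of $D$ below one still need exponentially many embeddings to reach some fixed accuracy.

These are lower bounds for the best-point rule. Other choices of $p$ can do much better: the vectors $(A^k)^Tu$ from $\lceil D/d\rceil$ embeddings determine $u$, and hence the solution. Our results do not cover the variant with random restarts in [2]. They are also consistent with the algebraic bound proved there for coordinate-aligned effective subspaces and $p=0$, since our effective subspaces are not aligned.

Two questions remain. The first is to find, for $d\sim\alpha D$, the exact accuracy at which the cost becomes exponential. The second is whether the bound in Theorem 4.5(b) can be raised to $e^{cD}$ throughout its range.

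## Appendix A. The primal–dual density and the proof of Lemma 4.1

We work with one basis of the linear program at a time, as in the probabilistic analysis of the simplex method [1]. We use two standard facts [5, 8], which also underlie the calculations in [2, 4].

- If $Z\in\mathbb R^k$ is independent of a chi variable $\chi_\nu$, then $\sigma Z/\chi_\nu$ has density
$$\frac{\Gamma((k+\nu)/2)}{\Gamma(\nu/2)\,\pi^{k/2}}\,\frac{\sigma^\nu}{(\sigma^2+\|x\|^2)^{(k+\nu)/2}}. \tag{A.1}$$
- If $G$ is a $k\times d$ Gaussian matrix with $k\le d$, and $z\ne0$, then $\|z\|^2/z^T(GG^T)^{-1}z\sim\chi^2_{d-k+1}$.

**Lemma A.1.** Let $2\le d<D$. Fix a set $I$ of $d$ indices, its complement $J$, a vector $v_I\ne0$, and $j\in J$ with $u_j>0$. Let $v$ be the vector of $\mathcal L$ extending $v_I$, and let $n$ be the vector of $\mathcal L^\perp$ with $n_J=u_J$. Then $(v_{J\setminus\{j\}},n_I)\in\mathbb R^{D-1}$ has density
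$$\frac{\Gamma(\frac{m+1}2)\,\Gamma(\frac{d+1}2)}{\pi^{D/2}}\cdot\frac{\|v_I\|^2\|u_J\|^2+(u_J^Tv_J)^2}{u_j\,\|v\|^{m+1}\,\|n\|^{d+1}}, \tag{A.2}$$
where $v_j$ is determined by $n^Tv=0$.

*Proof.* Rotate $\mathbb R^I$ so that $v_I$ points along its first axis. Let $a^T$ be the first row of $A_I$, and let $G$ be the matrix of its other $d-1$ rows. Let $e$ be a unit vector in $\ker G$. Then
$$v_J=\|v_I\|\,A_Je/(a^Te).$$
The entries of $A_Je$ and the number $a^Te$ are independent standard normal variables, independent of $G$. So $v_J$ has density (A.1) with $k=m$, $\nu=1$ and $\sigma=\|v_I\|$.

Write $n_I=(n_1,n')$. Orthogonality to $v$ gives $n_1=-u_J^Tv_J/\|v_I\|$, and $A^Tn=0$ gives
$$G^Tn'=-(n_1a+A_J^Tu_J).$$
Given $G$, $a^Te$ and $A_Je$, the right side is a centred isotropic Gaussian vector in $e^\perp$ with variance $\sigma^2=n_1^2+\|u_J\|^2$. Thus $n'$ is conditionally $N(0,\sigma^2(GG^T)^{-1})$.

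After averaging over $G$, the vector $n'$ is spherically distributed. By the second fact above, it has the law of $\sigma Z/\chi_2$. Its density given $v_J$ is therefore (A.1) with $k=d-1$ and $\nu=2$.

Multiply the two densities and change the variable $v_j$ to $n_1$. The Jacobian is $\|v_I\|/u_j$, which gives (A.2). ∎

**Proof of Lemma 4.1.** Fix $(t,\gamma,j)$. Also fix a compatible active set $I$ and the bounds attained on it, which determine $v_I$. When this basis is optimal, the vectors $v,n$ of Section 4.1 are those of Lemma A.1.

The numerator of the second fraction in (A.2) is at most $\|u_J\|^2\|v\|^2$. We have $\|u_J\|/u_j\le\sqrt D$ and $\|u_J\|/\|n\|\le C\sqrt D\gamma$. So that fraction is at most $CD\gamma\,\|v\|^{-(m-1)}\|n\|^{-d}$.

If $x/\sqrt N\le\tau\le(1+1/D)\,x/\sqrt N$ and $1\le N\le D$, Stirling's formula gives
$$\Gamma(\tfrac N2+1)\,\pi^{-N/2}x^{-N}\le C\sqrt D\,(2\pi\tau^2)^{-N/2}e^{-x^2/(2\tau^2)}.$$
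Use this with $(N,x,\tau)=(m-1,\|v\|,t)$ and with $(d,\|n\|,1/\gamma)$. Since $v\perp n$, we have $\|v\|^2/t^2+\gamma^2\|n\|^2=\|\xi\|^2$. Hence, where the rounded parameters equal $t$ and $\gamma$, the density (A.2) is at most
$$CD^2\gamma\cdot t^{-(m-1)}\gamma^d\,(2\pi)^{-(D-1)/2}e^{-\|\xi_{-j}\|^2/2}.$$

The map $(v_{J\setminus\{j\}},n_I)\mapsto\xi_{-j}$ is affine with determinant $t^{-(m-1)}\gamma^d$. On the event considered, $\xi_{-j}$ therefore has density at most $CD^2\gamma$ times the standard Gaussian density.

For fixed $(t,\gamma,j)$, (4.2) shows that $\xi_{-j}$ determines the optimal active set and the bounds attained. Different bases thus correspond to disjoint sets of values of $\xi_{-j}$. Summing over them gives
$$\mathbb P[\text{the parameters equal }(t,\gamma,j)\text{ and }\xi_{-j}\in E_{t,\gamma,j}]\le CD^2\gamma\,q.$$
There are $D$ values of $j$ and $O(D^2)$ grid values of $t$ in $[e^{-D},C]$. The grid values $\gamma\le C$ sum to $O(D)$. The total is $O(D^6q)$, which is at most $D^7q$ for large $D$. ∎
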